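# Sharp Small-Jump Conditions for Attainment and Moments in Recursive Linear–Quadratic Control with Uncontrolled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far finite jump activity can be relaxed in recursive stochastic linear–quadratic (LQ) control when the control enters the drift and the jumps but not the diffusion. The coefficients are bounded and random, the weights may be indefinite, the recursive cost is linear with deterministic aggregators, and the transformed cost is uniformly convex. Let $\nu$ be a $\sigma$-finite jump measure. The jump coefficient of the control is dominated by members of a convex family $\mathscr F$, bounded in $L^2(\nu)\cap L^\infty$. Write $v(\varepsilon)$ for the largest variance that a member carries on jumps of size at most $\varepsilon$. The recursive value is attained in every such problem if and only if $v(\varepsilon)\to0$. For $p>2$, all transformed optimizers with deterministic initial states have finite physical $p$th moments if and only if $v(\varepsilon)=o(\varepsilon^{(p-2)/(p-1)})$. They all have bounded gains if and only if $\mathscr F$ is bounded in $L^1(\nu)$. For Lévy noise with bounded jumps and Blumenthal–Getoor index $\alpha>1$, the critical moment is $\alpha/(\alpha-1)$, also for nonrecursive costs. When $v(\varepsilon)\to0$, the matrix stochastic Riccati equation has exactly one regular solution. Scalar examples establish all the necessity statements.

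## 1 Introduction

In stochastic LQ control, the optimal control is obtained by feeding the state back through a Riccati gain. With random coefficients this gain contains the martingale part of the Riccati solution, so integrability of the feedback needs its own proof. For recursive costs the question decides whether an optimal control exists, because the cost is minimized under one probability and control energy is measured under another. Many financial models have infinitely many small jumps (Carr et al., 2002). We study how these jumps govern the existence and moments of optimal controls when the control acts on the drift and the jump amplitudes.

For Brownian systems with random coefficients, Tang (2003) solves the matrix Riccati equation with positive weights, and Sun et al. (2021) treat indefinite weights under uniform convexity. Lü et al. (2017) give a solvable Brownian problem with no optimal gain in $L^\infty(\Omega;L^2)$.

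For systems with jumps, Zhang et al. (2020) treat positive weights. Under uniform convexity, Ding et al. (2026) construct a maximal Riccati solution and prove uniqueness among solutions with admissible feedback. Their Section 1.4 describes parallel work of Ma and Meng. These matrix theories assume a finite jump measure. Fu et al. (2026) obtain uniqueness among nonnegative solutions in a liquidation model. Infinite activity is covered for scalar mean–variance hedging by Černý and Kallsen (2007) and Jeanblanc et al. (2012).

For recursive costs, Moon and Başar (2022) prove a verification theorem with jumps, and Li and Yong (2026) develop the Brownian $L^1$ formulation. The closest work is Ma, Liu and Meng (2026), whose model we adopt. For a finite jump measure, their Theorem 4 shows that the recursive value is attained exactly when the transformed optimizer has finite physical energy. Their Corollary 3 verifies this for uncontrolled diffusion by a bound on the gain that grows with the total jump intensity. They list infinite activity as a direction for further work.

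With infinite activity, the difficulty lies in one term. The gain contains $\int\Xi F\,d\nu^\circ$, where $F$ is the jump coefficient of the control, $\Xi$ is the jump integrand of the value kernel, and $\nu^\circ$ is the transformed intensity. The field $\Xi$ is bounded and square integrable, but $F$ need not be integrable. Small jumps can therefore make the gain very large for a very short time. A large jump during that time multiplies the state by a factor of the order of the gain, and the effect can repeat.

We find the exact thresholds for this effect. First, under a Lindeberg condition on the small jumps, uniform convexity is equivalent to regular solvability of the matrix Riccati equation. The solution is then unique, with no admissibility hypothesis, and its feedback attains the recursive value. Second, a rate in the Lindeberg condition gives moments of order $p$, and finite variation gives a bounded gain. Third, for every convex family of bounds on $F$, each condition is necessary for its conclusion to hold in all problems obeying those bounds. In particular, bounded data and noise with all exponential moments can produce an optimal state with infinite fourth moment. Controlled diffusion is not treated.

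Several tools are borrowed. The change of measure, the attainment criterion and the shifted-square energy estimate follow Ma, Liu and Meng (2026). Contraction in a space of bounded processes with martingale parts of bounded mean oscillation (BMO) goes back to Tevzadze (2008). For cutting BMO coefficients into small pieces, see Delbaen and Tang (2010) and Jackson (2022). The self-improvement of weight inequalities for continuous martingales (Kazamaki, 1994) is known to fail in the presence of jumps (Bonami and Lépingle, 1979).

Section 2 sets up the model and the small-jump conditions. Section 3 proves their sufficiency, and Section 4 their necessity. Section 5 gives examples, including Lévy noise.

## 2 The model and the small-jump conditions

### 2.1 State dynamics and recursive cost

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ carry a one-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ on $[0,T]\times\mathsf Z$, and let $\mathbb F$ be their augmented filtration. The mark space $\mathsf Z$ is standard Borel. The compensator of $\mu$ is $\nu(de)\,ds$ with $\nu$ only $\sigma$-finite, and $\widetilde\mu$ is the compensated measure. We write $|\cdot|$ for Euclidean and Frobenius norms, $\succeq$ for the Loewner order, and $K$ for a constant that may change between occurrences.

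The state $X\in\mathbb R^n$ and the predictable control $u\in\mathbb R^m$ satisfy

$$
dX_s=(AX_{s-}+Bu_s)\,ds+CX_{s-}\,dW_s+\int_{\mathsf Z}(EX_{s-}+Fu_s)\,\widetilde\mu(ds,de),\qquad X_t=\xi. \tag{1}
$$

The running cost is $\ell=\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle$, and the terminal cost is $\langle GX_T,X_T\rangle$.

**Assumption 1.** The processes $A,B,C,Q,S,R$ and the fields $E,F$ are bounded and predictable, and $\int(|E|^2+|F|^2)\,d\nu$ is bounded. The matrix $G$ is bounded and $\mathcal F_T$-measurable. The weights $Q,R,G$ are symmetric.

**Assumption 2.** The process $a$ is bounded and predictable. The aggregators $\beta:[0,T]\to\mathbb R$ and $\eta:\mathsf Z\to\mathbb R$ are deterministic, bounded and Borel. Moreover, $\eta\in L^2(\nu)$ and $0<c_-\le1+\eta\le c_+$ for constants $c_\pm$.

A *problem* is a choice of $n,m$ and of data satisfying these two assumptions. For finite $\nu$ they are Assumptions 1–3 of Ma, Liu and Meng (2026) with $D=0$. No invertibility of $I+E$ is required.

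Let $\mathbb Q$ have as its density the Doléans exponential of $\int\beta\,dW+\iint\eta\,d\widetilde\mu$. This exponential is positive. It is a square-integrable martingale, since the driving martingale has a finite deterministic predictable bracket.

Under $\mathbb Q$, the process $W^\circ=W-\int\beta\,ds$ is a Brownian motion, and $\mu$ is an independent Poisson random measure with intensity $\nu^\circ=(1+\eta)\nu$. Put $\widetilde\mu^\circ=\widetilde\mu-\eta\,\nu(de)\,ds$. Every square-integrable $\mathbb Q$-martingale is a constant plus stochastic integrals against $W^\circ$ and $\widetilde\mu^\circ$ (Jacod and Shiryaev, 2003, Theorem III.4.34). For controls of pathwise finite energy, (1) keeps its form in these noises, with $A,B$ replaced by

$$
A^\circ=A+\beta C+\int\eta E\,d\nu,\qquad B^\circ=B+\int\eta F\,d\nu .
$$

Let $\mathbb M\in\{\mathbb P,\mathbb Q\}$ and $p\ge2$. Kunita's inequality (Kunita, 2004, Theorem 2.11) bounds the $p$th maximal moment of a compensated Poisson integral of $\phi$ by a multiple of $\mathbb E(\iint|\phi|^2)^{p/2}+\mathbb E\iint|\phi|^p$, the integrals being taken against the compensator. Together with the Burkholder–Davis–Gundy and Gronwall inequalities, it gives, for every $I=[t_0,t_1]\subset[t,T]$,

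$$
\mathbb E^{\mathbb M}\sup_I|X|^p\le K_p\,\mathbb E^{\mathbb M}\Big[|X_{t_0}|^p+\int_I|u|^p\,ds\Big]. \tag{2}
$$

The conditional version follows by multiplying the state and control by indicators of events in $\mathcal F_{t_0}$.

Let $\mathcal U_{\mathbb M}$ be the space of controls with $\mathbb E^{\mathbb M}\int_t^T|u|^2ds<\infty$. Set $\kappa_s=\exp\int_0^sa_r\,dr$, $(\widehat Q,\widehat S,\widehat R,\widehat\ell)=\kappa(Q,S,R,\ell)$ and $\widehat G=\kappa_TG$. Define

$$
\widehat J(t,\xi;u)=\mathbb E^{\mathbb Q}_t\Big[\langle\widehat GX_T,X_T\rangle+\int_t^T\widehat\ell\,ds\Big],\qquad J^{\rm r}=\kappa_t^{-1}\widehat J .
$$

The second formula evaluates the backward equation with generator $aY+\beta Z+\int\eta U\,d\nu+\ell$ (Ma, Liu and Meng, 2026, Theorem 1). We take it as the definition of the recursive cost for $\sigma$-finite $\nu$.

The transformed value $\widehat V(t,\xi)$ is the essential infimum of $\widehat J$ over $\mathcal U_{\mathbb Q}$. The recursive value $V^{\rm r}(t,\xi)$ is that of $J^{\rm r}$ over $\mathcal U_{\mathbb P}\cap\mathcal U_{\mathbb Q}$. For the latter, $\xi$ ranges over the space $\mathcal X_t$ of $\mathcal F_t$-measurable states that are square integrable under both measures.

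**Definition 1.** A problem is *uniformly convex* if, for some $\delta>0$ and all $t$ and $u\in\mathcal U_{\mathbb Q}$,

$$
\widehat J(t,0;u)\ge\delta\,\mathbb E^{\mathbb Q}_t\int_t^T|u|^2ds. \tag{3}
$$

It has *positive weights* if $Q=S=0$ and $R,G$ are uniformly positive definite. Positive weights imply (3).

The next lemma is the attainment criterion of Ma, Liu and Meng (2026). We include the argument to show that it does not need finite activity.

**Lemma 1.** *In a uniformly convex problem, each $\mathcal F_t$-measurable $\xi\in L^2(\mathbb Q)$ has a unique transformed optimizer $\widehat u\in\mathcal U_{\mathbb Q}$, and $|\widehat V(t,\xi)|\le K|\xi|^2$ uniformly in $t$. For $\xi\in\mathcal X_t$ we have $V^{\rm r}=\kappa_t^{-1}\widehat V$, and this value is attained if and only if $\widehat u\in\mathcal U_{\mathbb P}$.*

*Proof.* Put $U=\mathbb E_t^{\mathbb Q}\int_t^T|u|^2ds$. Linearity of (1), together with (2) and (3), gives

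$$
\widehat J(t,\xi;u)\ge\delta U-K|\xi|U^{1/2}-K|\xi|^2,\qquad\widehat J(t,\xi;0)\le K|\xi|^2 .
$$

This bounds $\widehat V$. The continuous, uniformly convex quadratic functional $\mathbb E^{\mathbb Q}\widehat J$ has a unique minimizer $\widehat u$. Pasting controls on events of $\mathcal F_t$ shows that $\widehat u$ is also the unique conditional minimizer.

The controls $\widehat u\mathbf 1_{\{|\widehat u|\le k\}}$ belong to both control spaces, and their costs converge to $\widehat V$ in $L^1(\mathbb Q)$. Hence $V^{\rm r}=\kappa_t^{-1}\widehat V$, and a recursive optimizer can only be $\widehat u$. ∎

### 2.2 The small-jump conditions

Fix a nonempty family $\mathscr F$ of nonnegative, uniformly bounded Borel functions on $\mathsf Z$, with

$$
\Phi^2:=\sup_{f\in\mathscr F}\int f^2d\nu<\infty .
$$

**Definition 2.** A problem is *of type $\mathscr F$* if there is a constant $K$ such that, for almost every $(s,\omega)$, some $f\in\mathscr F$ satisfies $|F(s,\cdot,\omega)|\le Kf$ $\nu$-a.e.

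For $2\le p<\infty$, write $q=p/(p-1)$, so that $2-q=(p-2)/(p-1)$. Our condition is

$$
v(\varepsilon):=\sup_{f\in\mathscr F}\int_{\{f\le\varepsilon\}}f^2\,d\nu=o(\varepsilon^{2-q})\qquad(\varepsilon\downarrow0). \tag{$\mathrm L_p$}
$$

The weakest case, $(\mathrm L_2)$, says that $v(\varepsilon)\to0$. We call it the Lindeberg condition. It prevents a fixed amount of variance from being carried by arbitrarily small jumps.

**Lemma 2.** *Let $2\le p<\infty$.*

*(i) If $(\mathrm L_p)$ holds, then for each $\gamma>0$ there is $K_\gamma$ such that*

$$
\Big(\int f\zeta\,d\nu\Big)^p\le\gamma\int\zeta^2d\nu+K_\gamma \tag{4}
$$

*for all $f\in\mathscr F$ and all $\zeta\in L^2(\nu)$ with $0\le\zeta\le1$.*

*(ii) Suppose that $c>0$, $f_j\in\mathscr F$ and $\varepsilon_j\downarrow0$ satisfy, for large $j$,*

$$
\int_{\{f_j\le\varepsilon_j\}}f_j^2\,d\nu\ge2c\,\varepsilon_j^{2-q}. \tag{5}
$$

*Given a set $\mathsf Z_0$ of finite measure, put $\zeta_j=(2\varepsilon_j)^{-1}f_j\mathbf 1_{\{f_j\le\varepsilon_j\}\setminus\mathsf Z_0}$. Then $\int f_j\zeta_j\,d\nu\to\infty$ and, for large $j$,*

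$$
\Big(\int f_j\zeta_j\,d\nu\Big)^p\ge2^{2-p}c^{p-1}\int\zeta_j^2\,d\nu. \tag{6}
$$

*Proof.* (i) Given $b\in(0,1)$, choose $\varepsilon_0$ with $v(r)\le b^2r^{2-q}$ for $r\le\varepsilon_0$. For such $r$, the integral of $f$ over $\{r/2<f\le r\}$ is at most $2b^2r^{1-q}$. Let $\varepsilon\le\varepsilon_0$ and sum over $r=2^{-k}\varepsilon_0>\varepsilon$. Since $q>1$, this gives

$$
\int_{\{f>\varepsilon\}}f\,d\nu\le K_qb^2\varepsilon^{1-q}+\Phi^2/\varepsilon_0 .
$$

With $z=\|\zeta\|_{L^2(\nu)}$, Cauchy–Schwarz on $\{f\le\varepsilon\}$ then yields

$$
\int f\zeta\,d\nu\le b\,\varepsilon^{1-q/2}z+K_qb^2\varepsilon^{1-q}+\Phi^2/\varepsilon_0 .
$$

If $z\ge\varepsilon_0^{-q/2}$, take $\varepsilon=z^{-2/q}$. The right side is then at most $(1+K_q)bz^{2/p}+\Phi^2/\varepsilon_0$. For smaller $z$, use $\int f\zeta\,d\nu\le\Phi z$. As $b$ is arbitrary, (4) follows.

(ii) Let $v_j$ be the integral of $f_j^2$ over $\{f_j\le\varepsilon_j\}\setminus\mathsf Z_0$. Removing $\mathsf Z_0$ costs at most $\varepsilon_j^2\nu(\mathsf Z_0)$, so $v_j\ge c\,\varepsilon_j^{2-q}$ for large $j$. Both claims follow from $\int f_j\zeta_j\,d\nu=v_j/(2\varepsilon_j)$ and $\int\zeta_j^2\,d\nu=v_j/(4\varepsilon_j^2)$. ∎

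## 3 The stochastic Riccati equation with infinite activity

For a triple $\mathbf P=(P,\Lambda,\Xi)$ with values in the symmetric $n\times n$ matrices, put

$$
\begin{aligned}
\mathsf N&=\widehat R+\int F^{\mathsf T}(P_-+\Xi)F\,d\nu^\circ,\\
\mathsf M&=P_-B^\circ+\widehat S^{\mathsf T}+\int\big[\Xi F+E^{\mathsf T}(P_-+\Xi)F\big]d\nu^\circ,\\
\mathsf H&=A^{\circ\mathsf T}P_-+P_-A^\circ+\Lambda C+C^{\mathsf T}\Lambda+C^{\mathsf T}P_-C+\widehat Q\\
&\quad+\int\big[\Xi E+E^{\mathsf T}\Xi+E^{\mathsf T}(P_-+\Xi)E\big]d\nu^\circ,\\
\Upsilon&=|\Lambda|^2+\int|\Xi|^2d\nu^\circ .
\end{aligned}
$$

If $P$ and $\Xi$ are bounded, then $\mathsf N$ is bounded and $|\mathsf H|+|\mathsf M|\le K(1+\Upsilon^{1/2})$.

**Definition 3.** A *regular solution* is a triple with $P$ bounded, adapted and càdlàg, $\Lambda,\Xi$ predictable, $\mathbb E^{\mathbb Q}\int\Upsilon\,ds<\infty$, $\mathsf N$ uniformly positive definite, and

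$$
dP=-(\mathsf H-\mathsf M\mathsf N^{-1}\mathsf M^{\mathsf T})\,ds+\Lambda\,dW^\circ+\int\Xi\,\widetilde\mu^\circ(ds,de),\qquad P_T=\widehat G. \tag{7}
$$

Its gain is $\Theta=\mathsf N^{-1}\mathsf M^{\mathsf T}$.

This is the regular transformed solution of Ma, Liu and Meng (2026), with their hats on $(P,\Lambda,\Xi)$ omitted. The time interval is $[0,T]$ unless stated otherwise. Lemmas 3 and 4 and Proposition 1 also apply on any $[t_1,T]$.

Since $\int|\Theta|^2ds<\infty$ almost surely, the feedback $u=-\Theta X_-$ turns (1) into a linear equation driven by a matrix semimartingale. That equation has a unique càdlàg solution (Protter, 2005, Chapter V, Theorem 7). We call $(X,u)$ the *closed-loop pair*.

### 3.1 Conditional energy and completion of squares

For $I=[t_0,t_1]$ and a progressively measurable $g\ge0$, define

$$
[g]_I^{\mathbb M}=\sup_\tau\Big\|\mathbb E^{\mathbb M}_\tau\int_\tau^{t_1}g\,ds\Big\|_\infty ,
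$$

where $\tau$ runs over stopping times with values in $I$. For adapted càdlàg $Y\ge0$, we use the classical Carleson embedding

$$
\mathbb E^{\mathbb M}\int_Ig_sY_{s-}\,ds\le[g]_I^{\mathbb M}\;\mathbb E^{\mathbb M}\sup_IY. \tag{8}
$$

To check it, let $\tau_y=\inf\{s\ge t_0:Y_s>y\}\wedge t_1$. Then $Y_{s-}\le\int_0^\infty\mathbf 1_{\{\tau_y<s\}}dy$ on $(t_0,t_1]$. Conditioning at $\tau_y$ bounds the contribution of level $y$ by $[g]_I^{\mathbb M}\,\mathbb M(\sup_IY>y)$.

**Lemma 3.** *Every regular solution satisfies $|\Xi|\le2\|P\|_\infty$ a.e., and $[\Upsilon]^{\mathbb M}_{[0,T]}<\infty$ for both $\mathbb M=\mathbb P$ and $\mathbb M=\mathbb Q$.*

*Proof.* Almost surely no two atoms of $\mu$ share a time, and at an atom $(s,e)$ the jump of $P$ is $\Xi(s,e)$. The predictable set $\{|\Xi|>2\|P\|_\infty\}$ thus contains no atom, so it is null for the compensator.

Under $\mathbb M$ the drift of $P$ is $\mathsf M\mathsf N^{-1}\mathsf M^{\mathsf T}-\mathsf H^{\mathbb M}$, where

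$$
\mathsf H^{\mathbb Q}=\mathsf H,\qquad\mathsf H^{\mathbb P}=\mathsf H+\beta\Lambda+\int\eta\,\Xi\,d\nu .
$$

Both are bounded by $K(1+\Upsilon^{1/2})$. Apply Itô's formula to $|Y|^2$ with $Y=P+\|P\|_\infty I_n\succeq0$, between $\tau$ and the time $\rho_k\le T$ at which $\int_\tau^\cdot\Upsilon\,ds$ reaches $k$. The term $\operatorname{tr}(Y_-\mathsf M\mathsf N^{-1}\mathsf M^{\mathsf T})$ is nonnegative, and $\nu,\nu^\circ$ are comparable. Therefore

$$
\mathbb E_\tau^{\mathbb M}\int_\tau^{\rho_k}\Upsilon\,ds\le K+K\,\mathbb E_\tau^{\mathbb M}\int_\tau^{\rho_k}\Upsilon^{1/2}ds .
$$

Young's inequality and monotone convergence finish the proof. ∎

**Lemma 4.** *On $I=[t_0,t_1]$, let $dP=-g\,ds+\Lambda\,dW^\circ+\int\Xi\,d\widetilde\mu^\circ$, with $P,\Xi$ bounded and $[\Upsilon+|g|]_I^{\mathbb Q}<\infty$. For every $\mathbb Q$-square-integrable initial state $\xi$ at $t_0$ and control $u$,*

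$$
\begin{aligned}
&\mathbb E^{\mathbb Q}_{t_0}\Big[\langle P_{t_1}X_{t_1},X_{t_1}\rangle+\int_I\widehat\ell\,ds\Big]-\langle P_{t_0}\xi,\xi\rangle\\
&\qquad=\mathbb E^{\mathbb Q}_{t_0}\int_I\big[X^{\mathsf T}(\mathsf H-g)X+2X^{\mathsf T}\mathsf Mu+u^{\mathsf T}\mathsf Nu\big]ds .
\end{aligned}\tag{9}
$$

*In particular, every regular solution satisfies*

$$
\widehat J(t,\xi;u)=\langle P_t\xi,\xi\rangle+\mathbb E_t^{\mathbb Q}\int_t^Tw^{\mathsf T}\mathsf Nw\,ds,\qquad w=u+\Theta X_-. \tag{10}
$$

*Proof.* With $x=X_-$ and $\Gamma=Ex+Fu$, the jump of $X^{\mathsf T}PX$ is

$$
\big(x^{\mathsf T}\Xi x+2x^{\mathsf T}P_-\Gamma\big)+\big(\Gamma^{\mathsf T}(P_-+\Xi)\Gamma+2x^{\mathsf T}\Xi\Gamma\big).
$$

The first bracket is pathwise square integrable against $\nu^\circ(de)\,ds$, and the second is pathwise integrable. By Itô's formula, $X^{\mathsf T}PX+\int\widehat\ell\,ds$ is a local martingale plus the time integral of the integrand on the right of (9). This step needs only pathwise finite control energy.

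By (2), (8) and Cauchy–Schwarz, that integrand is absolutely integrable on $I\times\Omega$. The local martingale is then dominated by an integrable variable, which proves (9). For a regular solution, Lemma 3 verifies the hypotheses, and $\mathsf H-g=\mathsf M\mathsf N^{-1}\mathsf M^{\mathsf T}$ gives (10). ∎

### 3.2 Feedback admissibility and solvability

**Proposition 1.** *Let $(\mathrm L_p)$ hold, and let a problem of type $\mathscr F$ have a regular solution. Let $\mathbb M\in\{\mathbb P,\mathbb Q\}$ and $\mathbb E^{\mathbb M}|\xi|^p<\infty$. If $\mathbb E^{\mathbb M}\int_t^T|u|^pds<\infty$ and $|u|\le|\Theta||X_-|+|w|$ for some process $w$, then*

$$
\mathbb E^{\mathbb M}\Big[\sup_{[t,T]}|X|^p+\int_t^T|u|^pds\Big]\le K\,\mathbb E^{\mathbb M}\Big[|\xi|^p+\int_t^T|w|^pds\Big], \tag{11}
$$

*with $K$ independent of $t,\xi,u,w$. The closed-loop pair satisfies (11) with $w=0$.*

*Proof.* Since $P$ and $\Xi$ are bounded, $|\Theta|\le K(1+\int|F||\Xi|\,d\nu)$. Apply (4) with $\zeta=|\Xi|/(1+\|\Xi\|_\infty)$. For each $\gamma>0$ we obtain $|\Theta|^p\le\gamma\Upsilon+K_\gamma$. Lemma 3 now shows that $[|\Theta|^p]_I^{\mathbb M}\to0$ uniformly as the length of $I$ tends to zero. By (8) and (2),

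$$
\mathbb E^{\mathbb M}\int_I|u|^pds\le K\,[|\Theta|^p]_I^{\mathbb M}\,\mathbb E^{\mathbb M}\Big[|X_{t_0}|^p+\int_I|u|^pds\Big]+K\,\mathbb E^{\mathbb M}\int_I|w|^pds .
$$

On short intervals the control term on the right can be absorbed. Using (2) along a finite partition proves (11).

For the closed-loop pair, let $\rho_k$ be the first time $|X|>k$, capped at $T$, and put $u^k=-\Theta X_-\mathbf 1_{(t,\rho_k]}$. Then $|u^k|\le k|\Theta|$, so $u^k$ has a finite $p$th moment. Its state $X^k$ agrees with $X$ up to $\rho_k$, whence $|u^k|\le|\Theta||X^k_-|$. Apply (11) to $u^k$ and let $k\to\infty$. ∎

**Theorem 1.** *Let $(\mathrm L_2)$ hold. A problem of type $\mathscr F$ is uniformly convex if and only if (7) has a regular solution. In that case:*

1. *The regular solution is unique, and $\mathsf N\succeq\delta I_m$ for any $\delta$ satisfying (3).*
2. *For every $t$ and $\xi\in\mathcal X_t$, we have $V^{\rm r}(t,\xi)=\kappa_t^{-1}\langle P_t\xi,\xi\rangle$. The closed-loop control is the unique optimizer of both the recursive and the transformed problem.*
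3. *If $(\mathrm L_p)$ holds, the optimal pair satisfies (11) with $w=0$ under both measures.*
4. *If $\sup_{f\in\mathscr F}\int f\,d\nu<\infty$, the gain is bounded.*

*Proof. Step 1: consequences of a regular solution.* By Proposition 1 with $p=2$, the closed-loop control lies in $\mathcal U_{\mathbb Q}$. By (10) it is optimal, and

$$
\widehat V(t,\xi)=\langle P_t\xi,\xi\rangle. \tag{12}
$$

This identity and right-continuity determine $P$. The semimartingale decomposition then determines $\Lambda$ and $\Xi$.

For $\xi=0$ and $u\in\mathcal U_{\mathbb Q}$, (10) and (11) give $\mathbb E^{\mathbb Q}\int_t^T|u|^2ds\le K\,\mathbb E^{\mathbb Q}\widehat J(t,0;u)$. Multiplying $u$ by indicators of events in $\mathcal F_t$ gives (3).

Assertions 2 and 3 now follow from Proposition 1 and Lemma 1. Assertion 4 follows from $|\Theta|\le K(1+\int|F||\Xi|\,d\nu)$. It remains to construct a solution under (3).

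*Step 2: estimates on a short interval.* Fix $0<\delta'<\delta$. Suppose that a regular solution is known on $[t_1,T]$; for $t_1=T$ this only means $P_T=\widehat G$. By (12) and Lemma 1, $\Pi:=P_{t_1}$ satisfies $|\Pi|\le K_0$, with $K_0$ independent of $t_1$.

Let $I=[t_0,t_1]$ have length at most $h$, and write $[\,\cdot\,]=[\,\cdot\,]_I^{\mathbb Q}$. Below, $o(1)$ tends to zero with $h$, uniformly in $t_1$. Consider the Banach space of symmetric triples on $I$, with $P$ adapted and càdlàg and $\Lambda,\Xi$ predictable, normed by

$$
\|\mathbf P\|=\|P\|_\infty+\|\Xi\|_\infty+[\Upsilon]^{1/2}.
$$

For a bounded terminal value $\Pi'$ and a symmetric process $g$ with $[|g|]<\infty$, let $\mathcal T(\Pi',g)$ consist of $P_s=\mathbb E_s^{\mathbb Q}[\Pi'+\int_s^{t_1}g\,dr]$ and its martingale integrands. Then $\|P\|_\infty\le\|\Pi'\|_\infty+[|g|]$, and $\|\Xi\|_\infty\le2\|P\|_\infty$ as in Lemma 3. The conditional isometry and the inequality $\mathbb E^{\mathbb Q}_\tau(\int_\tau^{t_1}|g|\,ds)^2\le2[|g|]^2$ give $[\Upsilon]^{1/2}\le\|\Pi'\|_\infty+\sqrt2\,[|g|]$. Hence

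$$
\|\mathcal T(\Pi',g)\|\le5\big(\|\Pi'\|_\infty+[|g|]\big). \tag{13}
$$

The maps $\mathsf N,\mathsf M,\mathsf H$ are affine in the triple. Two triples at distance $d>0$ satisfy

$$
\|\mathsf N-\mathsf N'\|_\infty\le Kd,\qquad[|\mathsf H-\mathsf H'|]+[|\mathsf M-\mathsf M'|^2]^{1/2}\le o(1)\,d. \tag{14}
$$

For $\mathsf H$, this is Cauchy–Schwarz in time. For $\mathsf M$, the only unbounded term is $\int(\Xi-\Xi')F\,d\nu^\circ$. Inequality (4), with $p=2$ and $\zeta=|\Xi-\Xi'|/d$, bounds the bracket of its squared norm by $K(\gamma+K_\gamma h)d^2$ for every $\gamma>0$. Comparison with the zero triple also gives

$$
[|\mathsf H|]+[|\mathsf M|^2]^{1/2}\le o(1)\,(1+\|\mathbf P\|). \tag{15}
$$

*Step 3: positivity of the control weight.* Let $\mathbf P^0=\mathcal T(\Pi,0)$, so that $\|\mathbf P^0\|\le5K_0$. Take any $\mathbb Q$-square-integrable control on $I$, start from $X_{t_0}=0$, and continue optimally after $t_1$. By (3) and (12),

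$$
\mathbb E^{\mathbb Q}\Big[\langle\Pi X_{t_1},X_{t_1}\rangle+\int_I\widehat\ell\,ds\Big]\ge\delta\,\mathbb E^{\mathbb Q}\int_I|u|^2ds .
$$

Apply (9) to $\mathbf P^0$. By (8), (2) and (15), the terms containing $\mathsf H^0$ and $\mathsf M^0$ contribute at most $o(1)\,\mathbb E^{\mathbb Q}\int_I|u|^2ds$ in absolute value. Testing with rational vectors times indicators of predictable sets gives

$$
\mathsf N^0\succeq(\delta-o(1))I_m\quad\text{a.e. on }I\times\Omega .
$$

By (14), there is $r\in(0,1]$, independent of $t_1$, such that $\mathsf N\succeq\delta'I_m$ throughout the closed ball of radius $r$ about $\mathbf P^0$ whenever $h$ is small.

*Step 4: contraction and continuation.* On this ball put $g(\mathbf P)=\mathsf H-\mathsf M\mathsf N^{-1}\mathsf M^{\mathsf T}$. Then

$$
|g(\mathbf P)-g(\mathbf P')|\le|\mathsf H-\mathsf H'|+K(|\mathsf M|+|\mathsf M'|)|\mathsf M-\mathsf M'|+K|\mathsf M|^2|\mathsf N-\mathsf N'| .
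$$

Thus (14) and (15) give

$$
[|g(\mathbf P)|]=o(1),\qquad[|g(\mathbf P)-g(\mathbf P')|]\le o(1)\,\|\mathbf P-\mathbf P'\| .
$$

By (13), the map $\mathbf P\mapsto\mathbf P^0+\mathcal T(0,g(\mathbf P))$ is a contraction of the ball into itself for some $h$ independent of $t_1$. Its fixed point extends the regular solution to $[t_0,T]$. Finitely many steps reach time zero, with $\mathsf N\succeq\delta'I_m$. By uniqueness the solution does not depend on $\delta'$, so $\mathsf N\succeq\delta I_m$. ∎

## 4 Lower bounds and exact criteria

### 4.1 Amplification by repeated large jumps

We construct the Riccati solution forward in time and read the weights off from it. Small jumps move the kernel rapidly and create a large gain. Each large jump multiplies the state and returns the kernel to its starting level.

Fix $(a,\beta,\eta)$ as in Assumption 2, a constant $N_0>0$, and a Borel set $\mathsf Z_0$ with $0<\nu(\mathsf Z_0)<\infty$. Let $F_j,\zeta_j$, $j\ge1$, be real Borel functions with the following properties:

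- The $F_j$ are uniformly bounded and bounded in $L^2(\nu)$, and $\inf_j\inf_{\mathsf Z_0}|F_j|>0$.
- Each $\zeta_j$ lies in $L^2(\nu)$, vanishes on $\mathsf Z_0$, and satisfies $|\zeta_j|\le1/2$.

Define

$$
\theta_j=\frac1{N_0}\int F_j\zeta_j\,d\nu^\circ,\qquad
\lambda_j=\int\zeta_j^2\,d\nu+\theta_j^2\Big(N_0+\int_{\mathsf Z_0^c}F_j^2\,d\nu\Big). \tag{16}
$$

The gain will have size $\theta_j$ for a time of order $1/\lambda_j$.

**Proposition 2.** *Suppose that $\theta_j\to+\infty$. There is a problem with $n=m=1$, $A^\circ=B^\circ=C=E=Q=S=0$ and $F(s,\cdot)\in\{F_j:j\ge1\}$, together with a regular solution, whose closed-loop pair from $X_0=1$ has the following properties.*

*(i) There is no constant $K$ with $|u|\le K|X_-|$ a.e.*

*(ii) For every $p\ge2$ such that*

$$
\liminf_{j\to\infty}\frac{\theta_j^p}{\lambda_j}\int_{\mathsf Z_0}|F_j|^pd\nu>6400\cdot8^p, \tag{17}
$$

*we have*

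$$
\mathbb E^{\mathbb P}\Big(\int_0^Tu^2ds\Big)^{p/2}=\mathbb E^{\mathbb P}\sup_{[0,T]}|X|^p=\infty. \tag{18}
$$

*(iii) If $N_0\ge6\sup_j\int F_j^2\,d\nu^\circ$, the problem has positive weights and $u$ is its transformed optimizer.*

*Proof.* Put $h_j=1/(400\lambda_j)$. Since $\lambda_j\ge N_0\theta_j^2$, we may pass to a subsequence with $h_j\le2^{-j}$.

*Step 1: the data.* Let $\sigma_0<\sigma_1<\cdots$ be the times of the atoms of $\mu$ with marks in $\mathsf Z_0$, set to infinity when no such atom remains. Let $e_0,e_1,\dots$ be their marks. Define

$$
\Omega_j=\{2^{-j-1}T<\sigma_0\le2^{-j}T\}.
$$

Let $F(s,\cdot)=F_j$ on $\Omega_j\cap\{s>\sigma_0\}$, and $F(s,\cdot)=F_1$ off all these sets. Take $A=C=E=Q=S=0$ and $B=-\int\eta F\,d\nu$.

Set $P=2$ and $\Xi=\Theta=0$ up to and including $\sigma_0$, and at all times if $\sigma_0>T/2$. On $\Omega_j$, after $\sigma_0$, solve

$$
\begin{aligned}
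\Xi(s,e)&=\zeta_j(e)+(2-P_{s-})\mathbf 1_{\mathsf Z_0}(e),\qquad\Theta_s=\frac1{N_0}\int F_j\,\Xi\,d\nu^\circ,\\
dP_s&=N_0\Theta_s^2\,ds+\int\Xi(s,e)\,\widetilde\mu^\circ(ds,de),
\end{aligned}\tag{19}
$$

up to and including the first time $\tau$ at which $|P-2|\ge1/2$. The coefficients are locally Lipschitz in $P$, so this is well defined. After $\tau$, freeze $P$ and set $\Xi=\Theta=0$. Both $P$ and $P_-+\Xi$ take values in $[1,3]$. Define the bounded weights

$$
\widehat G=P_T,\qquad\widehat R=N_0-\int F^2(P_-+\Xi)\,d\nu^\circ,\qquad G=\widehat G/\kappa_T,\qquad R=\widehat R/\kappa .
$$

With $\Lambda=0$, we have $\mathsf N=N_0$, $\mathsf M=N_0\Theta$ and $\mathsf H=0$, so (7) holds. The drift of $P$ is nonnegative. Itô's formula for $P^2$, with localization, therefore gives $\mathbb E^{\mathbb Q}\int_0^T\Upsilon\,ds\le9$. Hence the solution is regular. Its closed-loop state satisfies

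$$
dX=-\Theta X_-\int F\,\widetilde\mu^\circ(ds,de),\qquad X=1\text{ up to }\sigma_0 .
$$

*Step 2: one stage under $\mathbb P$.* Take $j$ large, and omit it from $\theta_j,\lambda_j,h_j$. Work on an event in $\mathcal F_{\sigma_k}$, contained in $\Omega_j$, on which $\sigma_k<\tau$ and $\sigma_k+h\le T$. There $P_{\sigma_k}=2$. By the strong Markov property, the noise on $(\sigma_k,\sigma_k+h]$ is conditionally Poisson with intensity $\nu$, and its restrictions to $\mathsf Z_0$ and $\mathsf Z_0^c$ are independent.

Delete the atoms in $\mathsf Z_0$ but keep their compensator. The resulting pair $(\bar P,\bar X)$, started from $(2,1)$ at $\sigma_k$, solves

$$
\begin{aligned}
d\bar P&=\Big[N_0\bar\Theta^2-(2-\bar P)\nu^\circ(\mathsf Z_0)-\int\eta\zeta_j\,d\nu\Big]ds+\int\zeta_j\,\widetilde\mu(ds,de),\\
d\bar X&=\bar\Theta\bar X\Big[\int_{\mathsf Z_0}F_j\,d\nu^\circ+\int_{\mathsf Z_0^c}\eta F_j\,d\nu\Big]ds-\bar\Theta\bar X_-\int_{\mathsf Z_0^c}F_j\,\widetilde\mu(ds,de),
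\end{aligned}
$$

where

$$
\bar\Theta=\theta+\frac{2-\bar P_-}{N_0}\int_{\mathsf Z_0}F_j\,d\nu^\circ .
$$

Stop this pair at the first time $\bar\tau$ at which $|\bar P-2|\ge1/2$ or $|\bar X-1|\ge1/2$. For large $j$, we have $\theta/2\le\bar\Theta\le2\theta$ up to $\bar\tau$.

The two drifts are bounded by $4\lambda+K+K\sqrt\lambda$ and $K\theta$, hence by $5\lambda$ for large $j$. Over a time $h$, each contributes less than $1/4$. The two stopped martingales have conditional variances at most $\lambda h$ and $9\lambda h$. Chebyshev's inequality gives

$$
\mathbb P(\bar\tau\le\sigma_k+h\mid\mathcal F_{\sigma_k})\le16\cdot10\,\lambda h<\tfrac12. \tag{20}
$$

Call stage $k$ *successful* if $\bar\tau>\sigma_k+h$ and $h/2<\sigma_{k+1}-\sigma_k\le h$. The first condition involves only marks outside $\mathsf Z_0$, and the second only marks in $\mathsf Z_0$. For large $j$ we have $e^{-h\nu(\mathsf Z_0)}\ge1/2$. Thus, for every Borel $\phi\ge0$,

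$$
\mathbb E^{\mathbb P}_{\sigma_k}\big[\mathbf 1_{\rm success}\,\phi(e_{k+1})\big]\ge\frac12\int_{h/2}^he^{-s\nu(\mathsf Z_0)}ds\int_{\mathsf Z_0}\phi\,d\nu\ge\frac h8\int_{\mathsf Z_0}\phi\,d\nu. \tag{21}
$$

On success, $(P,X)=(\bar P,X_{\sigma_k}\bar X)$ on $[\sigma_k,\sigma_{k+1})$. The next atom resets $P$ to $2$, so $\sigma_{k+1}<\tau$. It also multiplies $X$ by $1-\Theta F_j(e_{k+1})$. For large $j$ we have $\theta|F_j|\ge4$ on $\mathsf Z_0$ and $\theta^2\ge32$. Hence success implies

$$
|X_{\sigma_{k+1}}|\ge\frac\theta8\,|F_j(e_{k+1})|\,|X_{\sigma_k}|,\qquad
\int_{\sigma_k}^{\sigma_{k+1}}u^2ds\ge\frac h2\Big(\frac\theta4\Big)^2X_{\sigma_k}^2\ge hX_{\sigma_k}^2. \tag{22}
$$

During a successful stage $0$, which has positive probability, $|u|\ge\theta_j|X_-|/2>0$. This proves (i).

*Step 3: iteration.* Let $\Omega_{j,k}$ be the part of $\Omega_j$ on which stages $0,\dots,k-1$ succeed, and let $k_j=\lfloor T/(2h_j)\rfloor-1$. For $k\le k_j$, Step 2 applies on $\Omega_{j,k}$, because $\sigma_k\le T/2+kh_j$ there. By (21), (22) and (17), each stage multiplies $\mathbb E^{\mathbb P}[\mathbf 1_{\Omega_{j,k}}|X_{\sigma_k}|^p]$ by at least

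$$
\frac{h_j}8\Big(\frac{\theta_j}8\Big)^p\int_{\mathsf Z_0}|F_j|^pd\nu=\frac{\theta_j^p}{3200\cdot8^p\lambda_j}\int_{\mathsf Z_0}|F_j|^pd\nu\ge2 .
$$

Consequently $\mathbb E^{\mathbb P}\sup|X|^p\ge2^{k_j}\mathbb P(\Omega_j)$. Applying (21) with $\phi=1$ and the energy bound in (22) to stage $k_j$ also gives

$$
\mathbb E^{\mathbb P}\Big(\int_0^Tu^2ds\Big)^{p/2}\ge\frac{\nu(\mathsf Z_0)}8\,h_j^{1+p/2}\,2^{k_j}\,\mathbb P(\Omega_j).
$$

Now $\mathbb P(\Omega_j)\ge2^{-j}/K\ge h_j/K$ and $k_j\ge T/(2h_j)-2$. Both lower bounds tend to infinity, which proves (ii).

*Step 4: optimality.* Under the hypothesis of (iii), $\widehat R\ge N_0/2$ and $\widehat G\ge1$. By the Itô calculation in Lemma 4, $PX^2+\int\widehat Ru^2ds$ is a nonnegative local $\mathbb Q$-martingale along the closed-loop pair. Therefore $\mathbb E^{\mathbb Q}\int_0^T\widehat Ru^2ds\le2$, so $u\in\mathcal U_{\mathbb Q}$. Identity (10), which needs no small-jump condition, shows that $u$ is optimal. ∎

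### 4.2 Necessity of the small-jump conditions

**Theorem 2.** *Let $\mathscr F$ be convex, and let $\varsigma:\mathsf Z\to\{-1,1\}$ be Borel. In each case below there is a uniformly convex scalar problem with $F(s,\cdot)\in\varsigma\mathscr F$ whose transformed optimal pair from $X_0=1$ has the stated property.*

*(a) If $p\ge2$ and $(\mathrm L_p)$ fails, then (18) holds, with positive weights, $a=\beta=0$ and a suitable $\eta$.*

*(b) If $p>2$ and $(\mathrm L_p)$ fails, then (18) holds for any prescribed $(a,\beta,\eta)$, including zero. The weights can be taken positive if $\limsup_{\varepsilon\downarrow0}v(\varepsilon)/\varepsilon^{2-q}=\infty$.*

*(c) If $\sup_{f\in\mathscr F}\int f\,d\nu=\infty$, then no bounded gain represents the optimizer. Here the weights are positive, and $(a,\beta,\eta)$ may be prescribed.*

*Proof.* Multiplying both $F_j$ and $\zeta_j$ by $\varsigma$ changes neither (16) nor (17), so we may take $\varsigma=1$. In each case $\mathscr F$ contains a function $f_0$ that is not $\nu$-null. We take $\mathsf Z_0=\{f_0>b_0\}$ with $b_0>0$ small, so that $0<\nu(\mathsf Z_0)<\infty$.

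(a) Choose $c,f_j,\varepsilon_j$ satisfying (5). Given $\gamma\in(0,1/2]$, take $b_0$ so small that

$$
\int_{\mathsf Z_0^c}f_0^2\,d\nu\le\gamma^2\Phi^2,\qquad\int_{\mathsf Z_0}f_0^p\,d\nu\ge\frac12\int f_0^p\,d\nu .
$$

Let $\zeta_j$ be as in Lemma 2(ii), and set

$$
\eta=(\gamma^2-1)\mathbf 1_{\mathsf Z_0},\qquad F_j=(1-\gamma)f_0+\gamma f_j\in\mathscr F,\qquad N_0=36\gamma^2\Phi^2 .
$$

Then $\int f_0^2\,d\nu^\circ\le2\gamma^2\Phi^2$, so $\int F_j^2\,d\nu^\circ\le6\gamma^2\Phi^2=N_0/6$. This is the hypothesis of Proposition 2(iii).

The measures $\nu$ and $\nu^\circ$ agree off $\mathsf Z_0$. Cauchy–Schwarz thus gives $N_0\theta_j^2\le\frac16\int\zeta_j^2\,d\nu$, and hence $\lambda_j\le2\int\zeta_j^2\,d\nu$. Also $\theta_j\ge\gamma N_0^{-1}\int f_j\zeta_j\,d\nu\to\infty$ and $F_j\ge f_0/2$. By (6), the left side of (17) is at least

$$
\frac{2^{1-p}c^{p-1}}{(36\gamma\Phi^2)^p}\cdot2^{-p-1}\int f_0^p\,d\nu .
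$$

This exceeds $6400\cdot8^p$ for small $\gamma$, and Proposition 2 applies.

(b) Fix $\mathsf Z_0$. Choose $c,f_j,\zeta_j$ as in Lemma 2(ii), and put $F_j=(f_0+f_j)/2$. For any $N_0>0$,

$$
\theta_j\ge\frac{c_-}{2N_0}\int f_j\zeta_j\,d\nu\to\infty .
$$

By (16) and (6), for large $j$,

$$
\frac{\lambda_j}{\theta_j^p}\le\Big(\frac{2N_0}{c_-}\Big)^p2^{p-2}c^{1-p}+(N_0+\Phi^2)\,\theta_j^{2-p}.
$$

The last term tends to zero because $p>2$. Since $F_j\ge f_0/2$, condition (17) holds whenever $N_0^pc^{1-p}$ is below a threshold depending only on $p,c_-,f_0$ and $\mathsf Z_0$.

If the upper limit in (b) is infinite, $c$ may be taken arbitrarily large. Choose $N_0=6c_+\Phi^2$ and use Proposition 2(iii).

If the upper limit is finite, then $(\mathrm L_2)$ holds. Choose $N_0$ small. Since the constructed problem has a regular solution, Theorem 1 shows that it is uniformly convex and that its closed-loop pair is optimal.

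(c) Choose $f_j\in\mathscr F$ and sets $\mathsf Z_j\subset\mathsf Z_0^c$ of finite measure with $\int_{\mathsf Z_j}f_j\,d\nu\to\infty$. Take $\zeta_j=\frac12\mathbf 1_{\mathsf Z_j}$, $F_j=(f_0+f_j)/2$ and $N_0=6c_+\Phi^2$. Then $\theta_j\to\infty$, and Proposition 2(i) and (iii) apply. ∎

**Theorem 3.** *Let the family $\mathscr F$ of Section 2.2 be convex, and consider all uniformly convex problems of type $\mathscr F$.*

1. *The recursive value is attained for every problem, every $t$ and every $\xi\in\mathcal X_t$ if and only if $v(\varepsilon)\to0$.*
2. *Let $2<p<\infty$. Every transformed optimizer with a deterministic initial state satisfies $\mathbb E^{\mathbb P}(\int|\widehat u|^2ds)^{p/2}<\infty$ if and only if $v(\varepsilon)=o(\varepsilon^{(p-2)/(p-1)})$. The same criterion holds for finiteness of $\mathbb E^{\mathbb P}\sup|X|^p$ along these optimizers.*
3. *Every transformed optimizer has a feedback representation with bounded gain if and only if $\sup_{f\in\mathscr F}\int f\,d\nu<\infty$.*

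*All three equivalences remain true when restricted to scalar problems with positive weights. Alternatively, in assertions 2 and 3 one may fix $(a,\beta,\eta)$ in advance and allow indefinite weights.*

*Proof.* Sufficiency is Theorem 1. For assertion 3, note that $v(\varepsilon)\le\varepsilon\sup_f\int f\,d\nu$, so $(\mathrm L_2)$ holds. Necessity is Theorem 2, combined with Lemma 1 for assertion 1. ∎

**Remark 1.** In the proof of Theorem 2(a), replacing $\eta$ by zero leaves (16) and (17) unchanged. If $(\mathrm L_2)$ fails, we therefore obtain a nonrecursive problem with a regular solution whose feedback has infinite expected energy. Uniform convexity is not asserted for that problem. Together with Proposition 1, this shows that for convex $\mathscr F$ every regular solution has admissible feedback exactly when $(\mathrm L_2)$ holds.

## 5 Analytical examples

### 5.1 Bounded jump variance alone

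**Example 1.** Let $\mathscr F$ consist of all Borel $f$ with $0\le f\le1$ and $\int f^2d\nu\le1$. This family is convex, and every problem is of type $\mathscr F$.

If $\nu$ is finite, then $\int f\,d\nu\le\nu(\mathsf Z)$, and Theorem 1 recovers Corollary 3 of Ma, Liu and Meng (2026). If $\nu$ is infinite, choose sets $\mathsf Z_j$ of finite measure with $\nu(\mathsf Z_j)\to\infty$. The functions $\nu(\mathsf Z_j)^{-1/2}\mathbf 1_{\mathsf Z_j}$ show that $v\equiv1$. Hence every infinite $\sigma$-finite jump measure supports a scalar recursive problem with positive weights, uncontrolled diffusion and no optimal control.

### 5.2 Lévy noise and the conjugate index

Let $\mathscr F=\{f\}$, with $f$ bounded and square integrable. Define the index of Blumenthal and Getoor (1961) and its conjugate by

$$
\alpha=\inf\Big\{r>0:\int f^r\,d\nu<\infty\Big\}\in[0,2],\qquad
p_*=\begin{cases}\alpha/(\alpha-1),&\alpha>1,\\ \infty,&\alpha\le1.\end{cases}
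$$

**Corollary 1.** *In every uniformly convex problem of type $\{f\}$, equation (7) has a unique regular solution and the recursive value is attained. For $2<p<p_*$, the optimal pair satisfies (11) with $w=0$. If $\alpha>1$, then for any prescribed $(a,\beta,\eta)$ there is a single scalar problem with $F=f$ and positive weights whose optimal pair from $X_0=1$ satisfies (18) for every $p>p_*$.*

*Proof.* Dominated convergence gives $(\mathrm L_2)$. If $2<p<p_*$, then $q>\alpha$, so

$$
v(\varepsilon)\le\varepsilon^{2-q}\int_{\{f\le\varepsilon\}}f^q\,d\nu=o(\varepsilon^{2-q}).
$$

Theorem 1 gives the positive assertions.

Let $1<q<\alpha$. If $v(\varepsilon)=O(\varepsilon^{2-q})$, summation over dyadic level sets would give $\int f^r\,d\nu<\infty$ for $q<r<\alpha$, a contradiction. We can therefore choose $q_j\uparrow\alpha$ and $\varepsilon_j\downarrow0$ with $v(\varepsilon_j)\ge j\,\varepsilon_j^{2-q_j}$. This one sequence satisfies (5) for every $c>0$ and every $q\in(1,\alpha)$. Use it in the proof of Theorem 2(b) with $N_0=6c_+\Phi^2$. The problem constructed in Proposition 2 does not depend on $p$, and (17) holds for all $p>p_*$. ∎

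**Example 2.** Let $0<\alpha<2$, $\nu(de)=|e|^{-1-\alpha}de$ on $0<|e|\le1/2$, and $f(e)=|e|$. Then $v(\varepsilon)=2\varepsilon^{2-\alpha}/(2-\alpha)$ for $\varepsilon\le1/2$, so $(\mathrm L_p)$ holds exactly when $q>\alpha$. The value of a uniformly convex problem of this type is always attained. Theorem 3 gives the remaining guarantees, for deterministic initial states and including the endpoints.

| Index | Gain always bounded | Moments of order $p\ge2$ always finite |
|---|---|---|
| $0<\alpha<1$ | yes | for all $p$ |
| $\alpha=1$ | no | for all $p$ |
| $1<\alpha<2$ | no | exactly for $p<\alpha/(\alpha-1)$ |

Take $\varsigma(e)=\operatorname{sign}e$ in Theorem 2(a). The aggregator constructed there is even, so $B=0$ and the state equation is

$$
dX_s=u_s\int e\,\widetilde\mu(ds,de).
$$

This is the wealth equation of Ma, Liu and Meng (2026, Section 7) with zero interest rate, no diffusion and truncated stable returns.

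The optimal wealth is a square-integrable $\mathbb P$-martingale. By Doob's inequality, (18) forces $\mathbb E^{\mathbb P}|X_T|^p=\infty$. Thus for $\alpha\ge4/3$, bounded positive weights can give optimal terminal wealth an infinite fourth moment, although the driving noise has all exponential moments. For $\alpha>4/3$, Theorem 2(b) shows that this also happens with a nonrecursive cost.

## 6 Conclusion

For uniformly convex recursive LQ problems with uncontrolled diffusion, a Lindeberg condition can replace finite activity. It gives a unique regular Riccati solution and attainment of the recursive value. Over any convex family of jump bounds, this condition is necessary for attainment in all problems, its refinement $(\mathrm L_p)$ is the exact condition for $p$th moments, and finite variation is the exact condition for bounded gains.

We have not decided whether every uniformly convex problem has a regular Riccati solution when the Lindeberg condition fails. Also, for stable noise at the critical moment, our example needs either a nonzero jump aggregator or a control weight that is allowed to be indefinite. The nonrecursive endpoint with positive weights is not settled here.
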